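# Near-Optimal Design of Dependent Proposals in Multi-Draft Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependent proposals can raise the acceptance of multi-draft speculative decoding without falling below independent and identically distributed (IID) proposals on any target. Stratification has this guarantee, but finding the best such law was left open. We give a polynomial-time design method for every candidate count. Call a law *safe* if its guarantee over IID survives when each candidate is extended by another draft token. The pair statistics of all safe laws satisfy one system of semidefinite constraints. Every solution of that system can be rounded to a safe *determinantal* law at a factor of two in each pair statistic. Consequently, if some safe law recovers a fraction $1-\varepsilon$ of the headroom between IID and the target-aware oracle, one semidefinite program finds a law recovering $1-O(\varepsilon\log(2/\varepsilon))$, less an explicit term independent of the proposal law. That term vanishes, for example, when the target adds a component that the draft strongly underweights. For arbitrary targets, we give an exact formulation for two candidates and an approximation scheme for each fixed count. Optimizing the stratification order cannot replace these methods: on some instances every order recovers $o(1)$ of the headroom while a determinantal law recovers $1-o(1)$. Without safety, the smallest gap to the oracle is NP-hard to approximate within any factor.

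## 1 Introduction

Speculative decoding checks tokens from a cheap draft model against a target model and keeps the output distribution exact (Leviathan et al., 2023; Chen et al., 2023). With several candidates per position, acceptance depends on both the verifier and the joint law of the candidates (Sun et al., 2023). Which joint law should a decoder use?

For IID candidates, the optimal acceptance has a prefix formula (Hu et al., 2025), and Anonymous (2027) attains it with an exact sampler. That work also introduces *Stratified* proposals, which keep each slot's draft marginal and never lose to IID. On the language models tested there, Stratified recovers 85–92% of the headroom to a target-aware *Marginal Oracle*. The work leaves open how to optimize the token order or the proposal law, and names tractable design of dependent proposals as the next problem.

The direct formulation is unpromising. A law on $n$ candidates from $V$ tokens has $V^n$ coordinates, and never losing to IID imposes a constraint for every target.

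We show that much of the problem is decided by a $V\times V$ matrix. The guarantee over IID forces a matrix of pairwise repulsions to be positive semidefinite, and nonnegativity of variances bounds that matrix from above. These are exactly the two conditions that a determinantal kernel must satisfy. The pair statistics of any safe law can therefore serve as the kernel of another safe law, which repels nearly as well and is easy to sample.

**Contributions.**

- **A universal family.** Every safe law is matched by a determinantal law, within a factor of two on all token pairs at once (Theorem 3).
- **Polynomial-time design.** One semidefinite program competes with all safe laws for any candidate count, with sample complexity independent of the vocabulary (Theorem 4). Two further algorithms remove its additive term when the count is fixed (Theorem 6).
- **Limits of the alternatives.** Every token order can be worse by an unbounded factor (Theorem 7), and design without safety is inapproximable (Proposition 8).

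## 2 Proposal Design as a Waste Problem

Let $p,q$ be the target and draft distributions on $E=[V]$, and let $n,V\ge2$. A proposal law $\mathcal Q$ is an exchangeable law of $(X_1,\dots,X_n)\in E^n$, chosen before $p$ is seen. Let $N_S$ count the slots in $S\subseteq E$, and put $c_{\mathcal Q}(S)=\mathbb P(N_S\ge1)$. The largest probability that an output $Y\sim p$ lies among the candidates is (Hu et al., 2025; Thomas & Pal, 2026)

$$\alpha^*(p,\mathcal Q)=1-\max_{S\subseteq E}\{p(S)-c_{\mathcal Q}(S)\}.\tag{1}$$

**Safe laws.** Call $\mathcal Q$ *safe* if

$$g_{\mathcal Q}(z):=\mathbb E\prod_{r=1}^n z_{X_r}\le\langle q,z\rangle^n\qquad\text{for all }z\in\mathbb R_{\ge0}^E.\tag{2}$$

Indicator vectors $z$ give the coverage dominance of Anonymous (2027). The remaining inequalities say that this dominance persists beyond the first token.

**Proposition 1 (Meaning of safety).** *Extend each candidate independently by a second token, drawn from a conditional draft distribution. A law is safe if and only if, for every such extension and every target on two-token blocks, its optimal acceptance is at least that of IID blocks. Every safe law has slot marginal $q$.*

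An *independent-source law* draws independently from distributions $a_1,\dots,a_n$ with average $q$, then shuffles the slots. IID is one such law, and so is Stratified under any token order. All are safe by the arithmetic–geometric mean inequality. Mixtures of safe laws are safe.

**Gap and waste.** Write $\mu_x=nq_x$. The Marginal Oracle of Anonymous (2027) accepts with probability $\alpha_{\rm or}(p)=\sum_x\min(p_x,\mu_x)$. For a law with slot marginal $q$, define its *gap* and its *waste* by

$$\Gamma(p,\mathcal Q)=\alpha_{\rm or}(p)-\alpha^*(p,\mathcal Q),\qquad \omega_{\mathcal Q}(S)=\mu(S)-c_{\mathcal Q}(S)=\mathbb E(N_S-1)_+.$$

The designer has a distribution over targets, or samples from it. Following the same work, we measure the captured headroom

$$\mathcal H(\mathcal Q)=1-\frac{\mathbb E\,\Gamma(p,\mathcal Q)}{G},\qquad G=\mathbb E\,\Gamma(p,q^{\otimes n}),$$

and assume $G>0$.

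The oracle's bottleneck is $S_p=\{x:p_x\ge\mu_x\}$, which satisfies $\mu(S_p)\le1$. The other tokens enter through the *spillover*

$$\delta(p)=\max_{R\subseteq E\setminus S_p}\Big\{p(R)-\big(1-\mu(S_p)\big)\big(1-(1-q(R))^n\big)\Big\}.\tag{3}$$

It does not depend on the proposal law.

**Lemma 2 (Gap versus waste).** *Every law with slot marginal $q$ satisfies $\Gamma(p,\mathcal Q)\ge\omega_{\mathcal Q}(S_p)$, with equality if $p(S_p)=1$. Suppose also that $\mathcal Q$ is safe and*

$$\mathbb P(N_{S\cup R}=0)\le\mathbb P(N_S=0)\,\mathbb P(N_R=0)\quad\text{for all disjoint }S,R.\tag{4}$$

*Then $\Gamma(p,\mathcal Q)\le\omega_{\mathcal Q}(S_p)+\delta(p)$.*

The spillover is zero for every target $p=(1-\lambda)q+\lambda\nu$ with $\lambda\nu\ge nq$ on the support of $\nu$. This includes conditioning $q$ on any set of mass at most $1/n$. More generally, if $p\le\theta q$ outside $S_p$, then $\delta(p)\le e^{-n(1-p(S_p))/\theta}$. Appendix A proves the statements of this section.

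## 3 Matching Every Safe Law with a Determinantal One

Index matrices by the support of $q$, and let $M=\operatorname{diag}(\mu)$. Define

$$\mathcal W=\{W:\ 0\preceq W\preceq M^{-1},\ W_{xx}\le1\text{ for all }x\},\qquad L_W(S)=\sum_{x,y\in S}\mu_x\mu_y(1-W_{xy}).\tag{5}$$

Algorithm 1 turns any $W\in\mathcal W$ into a proposal law $\mathcal D_W$. Let $m^{\mathcal Q}_{xy}=\sum_{r\ne t}\mathbb P(X_r=x,X_t=y)$ denote the pair statistics of $\mathcal Q$.

**Theorem 3 (Universality of determinantal proposals).** *For each $W\in\mathcal W$, the law $\mathcal D_W$ is safe, satisfies (4), and has $\omega_{\mathcal D_W}(S)\le L_W(S)$ for all $S$.*

*For every safe law $\mathcal Q$, there is one $W\in\mathcal W$ with $m^{\mathcal D_W}_{xy}\le2m^{\mathcal Q}_{xy}$ for all $x,y$. For this $W$ and every $S$ with $s=\mu(S)\le1$, writing $\omega=\omega_{\mathcal Q}(S)$,*

$$L_W(S)\le\min\Big\{n\omega,\ \ 2\omega+7s^3,\ \ \omega\Big(7+\log_2\frac{s^2}{\omega}\Big)\Big\}.\tag{6}$$

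*If $\mathcal Q$ is a mixture of independent-source or strongly Rayleigh laws, each with slot marginal $q$, then also $L_W(S)\le3\omega$.*

The last expression in (6) is read as zero when $\omega=0$. Strongly Rayleigh laws, recalled in Appendix B, include determinantal and pivotal sampling. Together with Lemma 2, the theorem gives, for all targets simultaneously,

$$\boxed{\ \Gamma(p,\mathcal D_W)\le\min\big\{\Gamma(p,q^{\otimes n}),\ \ n\,\Gamma(p,\mathcal Q)+\delta(p)\big\}.\ }$$

**Safety supplies a kernel.** Set $W_{xy}=1-m^{\mathcal Q}_{xy}/(\mu_x\mu_y)$. An entry equal to one means that two tokens never appear together. Differentiating (2) twice gives $W\succeq0$. The covariance matrix of the token counts is $M-MWM$, which gives $W\preceq M^{-1}$.

**A determinant squares the kernel.** A determinantal process with kernel $K=M^{1/2}WM^{1/2}$ has pair statistics at most $\mu_x\mu_y(1-W_{xy}^2)$. The factor of two is the inequality $1-w^2\le2(1-w)$.

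**Two corrections give a proposal law.** That process has random size, and its diagonal may fall short of $\mu$. We restore the diagonal by giving each token $n+1$ copies. Let $A$ be the $(n+1)\times(n+1)$ matrix with all entries $1/(n+1)$, and put

$$\widetilde K=K\otimes A+\tfrac1n\operatorname{diag}(\mu_x-K_{xx})\otimes(I-A).\tag{7}$$

We then fix the size by choosing exactly $n$ eigenvectors. The pivotal method (Deville & Tillé, 1998) does this without increasing any pair probability.

**Algorithm 1** Determinantal proposals

Require: draft law $q$, count $n$, matrix $W\in\mathcal W$

1. Form $\widetilde K$ by (7), and write $\widetilde K=\Phi\operatorname{diag}(\lambda)\Phi^{\top}$ with $\Phi$ orthogonal.
2. By pivotal sampling, draw a set $J$ of $n$ indices with $\mathbb P(j\in J)=\lambda_j$.
3. Draw a set $C$ of $n$ token copies with probability $\det(\Phi_{C,J})^2$.
4. Replace each copy by its token and shuffle the slots.

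Step 3 is the standard projection sampler (Hough et al., 2006). Sampling takes one eigendecomposition and polynomially many arithmetic operations.

## 4 Computing the Proposal

### 4.1 One semidefinite program suffices for every candidate count

The cost $L_W(S)$ is affine in $W$, so

$$\text{minimize }\ \mathbb E\,L_W(S_p)\quad\text{over }W\in\mathcal W\tag{8}$$

is a semidefinite program with one $V\times V$ matrix variable. For a finite list of rational targets, a feasible solution within $\eta$ of its optimum is computable in time polynomial in the input size and $\log(1/\eta)$. Every feasible solution gives an exactly safe law.

**Theorem 4 (Near-optimal design).** *Let $W$ solve (8). For every safe law $\mathcal Q$ with $\mathcal H(\mathcal Q)=1-\varepsilon$,*

$$\mathcal H(\mathcal D_W)\ \ge\ 1-\varepsilon\min\Big\{n,\ 10+\log_2\frac1\varepsilon\Big\}-\frac{\mathbb E\,\delta(p)}{G}.\tag{9}$$

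*For the mixtures named in Theorem 3, the minimum can be replaced by $3$. If (8) is solved on $T$ independent sample targets, (9) holds in expectation with the additional loss $\sqrt{2n/T}/G$.*

Evaluating the coverage of $\mathcal D_W$ may be expensive, but verification needs only samples from it.

**Proposition 5 (Verification from samples).** *For any law $\mathcal Q$ and any $k\ge1$, there is a verifier with output law exactly $p$ and acceptance at least $\alpha^*(p,\mathcal Q)-\frac12\sqrt{V/k}$. It uses $k-1$ extra draws from $\mathcal Q$, one maximum flow on $O(k+V)$ nodes, and no extra target-model evaluations.*

### 4.2 Arbitrary targets at a fixed candidate count

When the spillover is large, pair statistics need not determine acceptance. Safety still makes the design problem tractable for fixed $n$.

**Theorem 6 (Design without a spillover term).**

*(a) For $n=2$, a symmetric joint probability matrix $P$ is safe if and only if $P\preceq qq^{\top}$. Maximizing average acceptance over safe laws, for any finite list of targets, is a semidefinite program of polynomial size.*

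*(b) Fix $n$ and a rational $\eta>0$. From $T=\lceil e^n/\eta^2\rceil$ independent rational targets, a polynomial-time algorithm returns a safe law whose expected acceptance is within $\eta$ of the best safe law. The law partitions the vocabulary into at most $2^T$ classes, draws a tuple of classes from a table, and draws each token from $q$ within its class.*

Part (b) rests on a second consequence of safety: the density of a safe law relative to IID is at most $n^n/n!$. Appendix C proves the results of this section.

## 5 The Limits of Token Orders and of Unrestricted Dependence

One might instead optimize the token order of Stratified. The next theorem covers every order, including random orders chosen with knowledge of the distribution over targets.

**Theorem 7 (Independent sources are not enough).** *There are instances with zero spillover and the following properties.*

*(a) For every $n\ge2$ and every multiple $V\ge2n$ of $n$, each mixture of independent-source laws has expected gap at least $V/(240n)$ times that of a determinantal law.*

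*(b) As $n\to\infty$, a determinantal law has $\mathcal H=1-o(1)$, while every mixture of independent-source laws has $\mathcal H=o(1)$.*

A stratification must place boundaries somewhere, and it fails to repel nearby tokens on opposite sides of a boundary. A determinantal kernel can weaken its repulsion gradually.

One might also drop safety and optimize over all laws with the right marginals.

**Proposition 8 (Hardness without safety).** *When $n$ is part of the input, it is NP-hard under Turing reductions to decide whether some law with slot marginal $q$ has zero expected gap. This holds even with zero spillover. The minimum expected gap over such laws therefore has no polynomial-time approximation within any finite factor unless $\mathrm P=\mathrm{NP}$.*

Appendix D gives both proofs.

## 6 Related Work

**Verification for a given law.** Sun et al. (2023) formulated multi-draft verification as optimal transport. Khisti et al. (2025), Hu et al. (2025), and Thomas & Pal (2026) developed its decomposition and duality. Chen et al. (2026) solved the sequential IID case, and Anonymous (2027) gave exact optimal verifiers for IID and Stratified proposals. These works take the proposal law as given.

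**Dependent proposals.** SpecHub (Sun et al., 2024), the greedy law of Hu et al. (2025), and Stratified are particular designs. The requirement of never losing to IID, the Marginal Oracle, and the headroom ratio are from Anonymous (2027). For laws on sets, (2) is the generating-polynomial form of entropic independence (Anari et al., 2022).

**Determinantal sampling and semidefinite relaxations.** Determinantal laws have been used for survey design (Loonis & Mary, 2019) and, with a transport argument, for channel simulation (Frenkel & Weiner, 2015). Choosing a fixed number of eigenvectors appears in Kulesza & Taskar (2011). Our stability step is an instance of the minor lift of Blekherman et al. (2023). Program (8) resembles the clustering relaxation of Peng & Wei (2007), and the noisy cube in Theorem 7(b) is a standard obstruction to multiway partitioning (Lee et al., 2014). Proposition 5 adapts the replica argument of Hartline et al. (2011), and Theorem 6(b) uses online gradient ascent (Zinkevich, 2003). The new step is to use the pair statistics of an arbitrary safe law as a determinantal kernel.

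## 7 Limitations

Safety is stronger than coverage dominance on sets of single tokens. Laws with only the weaker property are outside our comparison class.

Theorem 4 is informative when the spillover is small relative to the headroom. If $p<nq$ everywhere, the spillover is the entire headroom, and the method guarantees only safety. Theorem 6 covers such targets, but the constants in part (b) are far too large for use. We do not know whether the logarithm in (9) is necessary.

The program is solved for a given $q$, and we report no experiments or latency gains. The examples in Theorem 7 separate relative performance and have small absolute headroom. For unbounded $n$, our verifier is exactly lossless but attains optimal acceptance only to a chosen tolerance.

## 8 Conclusion

Requiring a proposal never to lose to IID makes it possible to design one. The requirement places pair statistics in a semidefinite set, and determinantal sampling realizes every point of that set within a factor of two. This gives a polynomial-time method for any candidate count, with a guarantee that no choice of stratification order can provide.

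## A Safety, Gap, and Waste

### A.1 Proof of Proposition 1

**Step 1: compare coverage.** For a set $S$ of two-token blocks, let $z_x$ be the probability that the extension of $x$ falls outside $S$. The extended pool misses $S$ with probability $g_{\mathcal Q}(z)$. The IID pool misses it with probability $\langle q,z\rangle^n$. Every $z\in[0,1]^E$ arises from some extension and some $S$. Since (2) is homogeneous, safety is equivalent to coverage dominance for all extensions.

**Step 2: compare acceptance.** Coverage dominance implies acceptance dominance by (1). Conversely, suppose the extended law covers some $S$ less often than IID. Select a block from an IID pool, giving priority to $S$, and let $p$ be its law. IID accepts this target with probability one. But $p(S)$ equals the IID coverage of $S$, so (1) gives acceptance below one for the extended law.

**Step 3: identify the marginals.** Inequality (2) is tight at the interior point $z=\mathbf1$. The gradients agree there, so $\mathbb EN_x=nq_x$. Exchangeability gives marginal $q$ in every slot. □

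### A.2 Proof of Lemma 2

Adding $x\in S_p$ to a set raises its coverage by at most $\mu_x\le p_x$. The maximum in (1) is therefore attained at a superset of $S_p$. Since $1-\alpha_{\rm or}=p(S_p)-\mu(S_p)$,

$$\Gamma(p,\mathcal Q)=\omega_{\mathcal Q}(S_p)+\max_{R\subseteq E\setminus S_p}\big\{p(R)-[c_{\mathcal Q}(S_p\cup R)-c_{\mathcal Q}(S_p)]\big\}.$$

The maximum is nonnegative, and it is zero when $p(S_p)=1$. Under (4) and safety, the bracket is at least

$$(1-c_{\mathcal Q}(S_p))\,c_{\mathcal Q}(R)\ge(1-\mu(S_p))\big(1-(1-q(R))^n\big).$$

The maximum is then at most $\delta(p)$. □

**The two spillover bounds.** Suppose $p=(1-\lambda)q+\lambda\nu$ with $\lambda\nu\ge nq$ on the support of $\nu$. Then $\mu(S_p)\le\lambda$, and $p=(1-\lambda)q$ outside $S_p$. Since $1-(1-t)^n\ge t$, the spillover is zero.

Now suppose $p\le\theta q$ outside $S_p$, and put $a=1-p(S_p)\le1-\mu(S_p)$. With $t=q(R)$, the expression in (3) is at most $\min(\theta t,a)-a(1-(1-t)^n)$. This function is convex on $[0,a/\theta]$ and nonincreasing afterward. Its endpoint values are $0$ and $a(1-a/\theta)^n\le e^{-na/\theta}$.

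### A.3 Waste for Bernoulli counts

Suppose $N_S$ is a sum of independent Bernoulli variables with means $b_r$, and $s=\sum_rb_r\le1$. Let $e_j$ be the elementary symmetric polynomials in these means. Bonferroni's inequality gives $\mathbb P(N_S\ge1)\le e_1-e_2+e_3$, and $3e_3\le e_1e_2$. Hence

$$\omega(S)\ge(1-s/3)\,e_2,\qquad 2e_2=\mathbb E[N_S(N_S-1)]=s^2-\sum_rb_r^2.\tag{10}$$

## B The Determinantal Construction

**Proof outline.** We first show that Algorithm 1 gives a safe law and bound its pair statistics. We then extract a feasible matrix from an arbitrary safe law and compare pairs with waste. Together these steps prove Theorem 3.

A polynomial is *stable* if it has no zero with all variables in the open upper half-plane. A random set $C$ is *strongly Rayleigh* if $\mathbb E\prod_{a\in C}z_a$ is stable. We use the following published facts.

- **(S1)** If the $A_i$ are positive semidefinite, then $\det(\sum_iz_iA_i)$ is stable or zero. Setting a variable of a stable polynomial to zero gives a stable or zero polynomial. If $b(t)$ and $F(z,t)$ are stable, then $b(-\partial_t)F$ is stable or zero (Lieb & Sokal, 1981; Wagner, 2011).
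- **(S2)** Strongly Rayleigh laws are closed under complementation and are negatively associated. The number of elements in any fixed subset is distributed as a sum of independent Bernoulli variables (Borcea et al., 2009).
- **(S3)** Given $\lambda_j\in[0,1]$ with integer sum $n$, pivotal sampling in a fixed order produces a strongly Rayleigh set of size $n$ with inclusion probabilities $\lambda_j$ (Brändén & Jonasson, 2012).
- **(S4)** If $g$ is stable, homogeneous of degree $n$, and has nonnegative coefficients, then $g^{1/n}$ is concave on the nonnegative orthant (Gårding, 1959).

### B.1 Rounding a feasible matrix

**Step 1: check the spectrum and the marginals.** Feasibility gives $0\preceq K\preceq I$ and $0\le\mu_x-K_{xx}\le n$. The matrices $A$ and $I-A$ are complementary orthogonal projections of ranks $1$ and $n$. Thus $0\preceq\widetilde K\preceq I$, and the diagonal block of token $x$ has trace $\mu_x$. In particular $\sum_j\lambda_j=n$, so (S3) applies.

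Given $J$, the set $C$ is determinantal with kernel $\Phi_J\Phi_J^{\top}$, where $\Phi_J$ consists of the columns in $J$. Averaging gives $\mathbb P(a\in C)=\widetilde K_{aa}$ for each copy $a$. Hence $\mathbb EN_x=\mu_x$.

**Step 2: prove negative dependence.** Put $B(z)=\Phi^{\top}\operatorname{diag}(z)\Phi$, with one variable per copy. By Cauchy–Binet, the generating polynomial of $C$ is

$$\widetilde g(z)=\sum_J\mathbb P(J)\det B(z)_{J,J}.$$

The polynomial

$$F(z,t)=\det\big(B(z)+\operatorname{diag}(t)\big)=\sum_I\det B(z)_{I,I}\prod_{j\notin I}t_j$$

is stable by (S1). The polynomial $b(t)=\sum_J\mathbb P(J)\prod_{j\notin J}t_j$ is homogeneous, and is stable by (S2) and (S3). Since $b(-\partial_t)F|_{t=0}=\pm\widetilde g$ and $\widetilde g(\mathbf1)=1$, fact (S1) shows that $\widetilde g$ is stable.

Thus $C$ is strongly Rayleigh. Disjoint token sets have disjoint sets of copies, so negative association gives (4).

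**Step 3: prove safety.** Identifying the variables of each token's copies turns $\widetilde g$ into $g=g_{\mathcal D_W}$. By (S4), $g^{1/n}$ is concave. At $\mathbf1$ it has value one and gradient $q$. It lies below its tangent plane, so $g(z)^{1/n}\le\langle q,z\rangle$.

**Step 4: bound the pair statistics.** For distinct copies $a,b$, put $d_{jk}=\Phi_{aj}\Phi_{bk}-\Phi_{ak}\Phi_{bj}$. Two applications of Cauchy–Binet, together with negative correlation of $J$, give

$$\mathbb P(a,b\in C)=\sum_{j<k}\mathbb P(j,k\in J)\,d_{jk}^2\le\sum_{j<k}\lambda_j\lambda_k\,d_{jk}^2=\widetilde K_{aa}\widetilde K_{bb}-\widetilde K_{ab}^2.$$

The last expression vanishes when $a=b$. Sum it over all copies $a$ of $x$ and $b$ of $y$. The $(x,y)$ block of $\widetilde K$ has squared Frobenius norm at least $K_{xy}^2$, because $A$ and $I-A$ are orthogonal. Therefore, including when $x=y$,

$$m^{\mathcal D_W}_{xy}\le\mu_x\mu_y(1-W_{xy}^2)\le2\mu_x\mu_y(1-W_{xy}).\tag{11}$$

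Finally, $(N-1)_+\le N(N-1)/2$ for nonnegative integers $N$. Summing (11) over $x,y\in S$ gives $\omega_{\mathcal D_W}(S)\le L_W(S)$.

### B.2 Extracting a matrix from a safe law

**Step 1: prove feasibility.** Let $\mathcal Q$ be safe, and set $W_{xy}=1-m^{\mathcal Q}_{xy}/(\mu_x\mu_y)$. Then $W_{xx}\le1$.

For any real vector $f$, substitute $z=\mathbf1+tf$ in (2) with $|t|$ small. The two sides agree to first order at $t=0$. Comparing second derivatives gives

$$\sum_{x,y}m^{\mathcal Q}_{xy}f_xf_y\le n(n-1)\langle q,f\rangle^2\le\langle\mu,f\rangle^2.\tag{12}$$

Hence $MWM=\mu\mu^{\top}-m^{\mathcal Q}\succeq0$. The covariance matrix of $(N_x)$ is $m^{\mathcal Q}+M-\mu\mu^{\top}=M-MWM$, and it is positive semidefinite. So $W\in\mathcal W$.

For this matrix, (11) reads $m^{\mathcal D_W}_{xy}\le2m^{\mathcal Q}_{xy}$, and

$$L_W(S)=\mathbb E_{\mathcal Q}[N(N-1)],\qquad N=N_S.\tag{13}$$

**Step 2: prove the bounds $n\omega$ and $3\omega$.** The inequality $N(N-1)\le n(N-1)_+$ gives $L_W(S)\le n\omega$. This also settles the case $\omega=0$.

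For an independent-source or strongly Rayleigh law, (10) applies. It gives $L_W(S)\le2\omega/(1-s/3)\le3\omega$. Both sides are linear in the law, so the bound extends to mixtures.

**Step 3: control large counts under an arbitrary safe law.** Assume $\omega>0$, so $s>0$. In (2), take $z=4/s$ on $S$ and $z=1$ elsewhere. This gives

$$\mathbb E(4/s)^N\le(1+4/n)^n\le e^4.$$

For an integer $k\ge1$ and $N>k$, we have $N(N-1)\le2^N\le(4/s)^N(s/2)^{k+1}$. For $N\le k$, we have $N(N-1)\le k(N-1)_+$. Thus

$$L_W(S)\le k\omega+e^4(s/2)^{k+1}.$$

The choice $k=2$ gives $2\omega+7s^3$.

By (12), $\omega\le s^2/2$. We may therefore also choose $k=\lceil\log_2(s^2/\omega)\rceil+4$. The second term is then at most $28s^22^{-k}\le2\omega$, and the total is at most $\omega(7+\log_2(s^2/\omega))$. This completes the proof of Theorem 3. □

## C Design and Verification Algorithms

### C.1 Proof of Theorem 4

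**Step 1: compare with the competing law.** Let $W'$ be the matrix that Theorem 3 assigns to $\mathcal Q$. Lemma 2 and optimality of $W$ give

$$\mathbb E\,\Gamma(p,\mathcal D_W)\le\mathbb E L_W(S_p)+\mathbb E\delta(p)\le\mathbb E L_{W'}(S_p)+\mathbb E\delta(p).$$

Lemma 2 also gives $\mathbb E\,\omega_{\mathcal Q}(S_p)\le\varepsilon G$. The factors $n$ and $3$ now follow from Theorem 3.

**Step 2: average the logarithmic bound.** Apply (10) to IID, for which $e_2\ge s^2/4$. This gives $\omega_{q^{\otimes n}}(S_p)\ge\mu(S_p)^2/6$, so $\mathbb E\,\mu(S_p)^2\le6G$.

The function $\varphi(u,v)=u(7+\log_2(v/u))$ is jointly concave. It increases in $v$, and it increases in $u$ when $u\le v$. Safety gives $\varepsilon\le1$. By (6) and Jensen's inequality,

$$\mathbb E L_{W'}(S_p)\le\varphi(\varepsilon G,6G)\le\varepsilon G\big(10+\log_2(1/\varepsilon)\big).$$

Dividing by $G$ proves (9).

**Step 3: bound the sampling error.** Let $v_p$ have coordinates $\sqrt{\mu_x}$ on $S_p$ and zero elsewhere. Then

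$$L_W(S_p)=\mu(S_p)^2-\langle K,v_pv_p^{\top}\rangle.$$

Let $\Sigma$ and $\widehat\Sigma$ be the population and sample means of $v_pv_p^{\top}$. Since $\|v_pv_p^{\top}\|_F\le1$, we have $\mathbb E\|\Sigma-\widehat\Sigma\|_F\le T^{-1/2}$.

Every feasible $K$ is positive semidefinite and has $\|K\|_F^2\le\operatorname{tr}K\le n$. Any two feasible kernels are therefore within distance $\sqrt{2n}$. If $K^*$ and $\widehat K$ are the population and sample optimizers, the excess cost is

$$\langle K^*-\widehat K,\Sigma\rangle\le\langle K^*-\widehat K,\Sigma-\widehat\Sigma\rangle.$$

Its expectation is at most $\sqrt{2n/T}$. □

### C.2 Proof of Proposition 5

**Step 1: define the verifier.** Draw $k-1$ further pools, and insert the actual pool at a uniformly random position in the list. Using only the list and $p$, compute by maximum flow a coupling of a uniform position with $Y\sim p$ that maximizes the probability that $Y$ lies in that position's pool. Output $Y$ from its conditional law at the actual position.

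Given the list, the actual position is uniform. The output therefore has law $p$ exactly. The acceptance is $\mathbb E\,\alpha^*(p,\widehat{\mathcal Q})$, where $\widehat{\mathcal Q}$ is the empirical law of the pools.

**Step 2: bound the loss.** For the analysis, attach to each pool an independent output from the optimal coupling for $(p,\mathcal Q)$. Let $\widehat p$ be the empirical law of these outputs. The empirical pairs form a coupling, so $\mathbb E\,\alpha^*(\widehat p,\widehat{\mathcal Q})\ge\alpha^*(p,\mathcal Q)$.

By (1), replacing $\widehat p$ by $p$ loses at most their total variation distance. Its expectation is at most $\frac12\sum_x\sqrt{p_x/k}\le\frac12\sqrt{V/k}$. □

### C.3 Proof of Theorem 6

**Part (a).** For $n=2$, we have $m^{\mathcal Q}=2P$. The first inequality in (12) gives $P\preceq qq^{\top}$. Conversely, that matrix inequality gives $z^{\top}Pz\le\langle q,z\rangle^2$, which is (2).

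For each target, introduce nonnegative flows from each pair $(x,y)$ to its members. Bound the total flow out of the pair by $P_{xy}$, and the total flow into token $x$ by $p_x$. The maximum total flow is $\alpha^*$. These constraints are linear jointly in the flows and $P$, so maximizing the average flow is a semidefinite program.

**Part (b), Step 1: bound the density.** Represent a safe law by its symmetric density $\ell$ relative to $q^{\otimes n}$. Fix $x_1,\dots,x_n$ in the support of $q$. Let $\nu$ be their empirical distribution, and put $z=\nu/q$.

Under $\nu^{\otimes n}$, the probability of drawing the multiset $\{x_1,\dots,x_n\}$ is at least $n!/n^n$. Safety gives

$$1\ge g(z)=\mathbb E_{\nu^{\otimes n}}\ell\ge\frac{n!}{n^n}\,\ell(x_1,\dots,x_n).$$

Thus $\ell\le e^n$. The safe densities form a closed convex set $\mathcal C\subset L^2(q^{\otimes n})$ on which $\|\ell-1\|^2\le e^n$.

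**Step 2: run projected gradient ascent.** Let $h_S$ be the indicator that a tuple meets $S$. By (1),

$$\alpha^*(p,\ell)=\min_S\{1-p(S)+\langle\ell,h_S\rangle\}.$$

This function is concave in $\ell$. A minimizing set gives a supergradient of norm at most one.

Start from $\ell_1=1$. For the $t$th target $p^t$, find a minimizing set $S_t$, and let $\ell_{t+1}$ be the projection of $\ell_t+\eta h_{S_t}$ onto $\mathcal C$. For any $\ell\in\mathcal C$,

$$\alpha^*(p^t,\ell)-\alpha^*(p^t,\ell_t)\le\langle\ell-\ell_t,h_{S_t}\rangle\le\frac{\|\ell_t-\ell\|^2-\|\ell_{t+1}-\ell\|^2}{2\eta}+\frac\eta2.$$

The average of the right side over $t\le T$ is at most $e^n/(2\eta T)+\eta/2\le\eta$. Each $\ell_t$ is independent of $p^t$. Taking expectations and using concavity shows that the safe density $T^{-1}\sum_t\ell_t$ has the stated acceptance.

**Step 3: keep the computation finite.** Given a partition of the vocabulary, resample each slot independently from $q$ within its class. On densities, this operation is conditional expectation, and hence an orthogonal projection. It replaces $g(z)$ by $g(\bar z)$, where $\bar z$ is the classwise $q$-average of $z$. Since $\langle q,\bar z\rangle=\langle q,z\rangle$, it maps $\mathcal C$ into itself.

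It follows that if a function depends only on the classes, so does its nearest point in $\mathcal C$. Indeed, resampling cannot increase the distance, and the nearest point is unique. By induction, $\ell_{t+1}$ depends only on the at most $2^t$ classes generated by $S_1,\dots,S_t$. Such a density is safe exactly when its table satisfies (2) for the class masses.

For fixed $n$ and $\eta$, each iterate is therefore defined by a first-order formula of bounded size over the reals, with the rational class masses as parameters. Quantifier elimination computes it in polynomial time as a table of algebraic numbers of bounded degree (Basu et al., 2006). Each $S_t$ is found by a minimum cut on $O(V^n)$ nodes. The total time is polynomial. □

## D Separations and Hardness

In all three constructions, the target is uniform on a set $S$ with $S_p=S$. The spillover is zero, and Lemma 2 gives $\Gamma(p,\mathcal Q)=\omega_{\mathcal Q}(S)$. Waste is linear in the law, so lower bounds for independent-source laws extend to their mixtures.

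For sources $a_1,\dots,a_n$, write $\beta_r(x)=a_r(x)/\mu_x$. Then $\sum_r\beta_r(x)=1$ for every token, and $\mathbb E_q\beta_r=1/n$ for every source.

### D.1 Proof of Theorem 7(a)

Let $q$ be uniform on the cycle $\mathbb Z_V$. Let $S=\{x,x+1\}$ for a uniformly random $x$, so that $s=\mu(S)=2n/V\le1$.

**Step 1: exhibit a kernel.** Put

$$W_{xy}=\frac1n\sum_{j=0}^{n-1}\cos\frac{2\pi j(x-y)}V.$$

Its diagonal is one, and $K=(n/V)W$ is the real part of the projection onto $n$ Fourier modes. Hence $W\in\mathcal W$. Since $1-W_{x,x+1}\le\pi^2s^2/2$,

$$\omega_{\mathcal D_W}(S)\le L_W(S)=\tfrac{s^2}{2}(1-W_{x,x+1})\le\tfrac52s^4.$$

**Step 2: count the boundaries between sources.** Call an adjacent pair *mixed* if no source has $\beta_r>1/2$ at both tokens. On a mixed pair, $a_r(S)\le3s/4$ for every $r$. Equation (10) then gives $e_2\ge s^2/8$ and $\omega(S)\ge s^2/12$.

Every run of $2V/n$ consecutive tokens contains a mixed pair. Otherwise one source would have $\beta_r>1/2$ throughout the run, contradicting $\sum_x\beta_r(x)=V/n$. There are $V$ such runs, and each pair lies in fewer than $2V/n$ of them. At least $n/2$ pairs are therefore mixed, which is a fraction $s/4$ of all pairs.

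The expected gap is at least $s^3/48$. Its ratio to the bound in Step 1 is $1/(120s)=V/(240n)$. □

### D.2 Proof of Theorem 7(b)

Let $q$ be uniform on $\{\pm1\}^n$, so every token has proposal mass $u=n2^{-n}$. Put $\rho=1-(\ln n)^{-1/2}$. Draw a uniform center and $n$ independent noisy copies $y_1,\dots,y_n$ of it, each with coordinatewise correlation $\sqrt\rho$ to the center. Let $S=\{y_1,\dots,y_n\}$.

Each pair of copies is $\rho$-correlated. The probability that two copies coincide is at most $n^2((1+\rho)/2)^n=o(1)$, and $\mu(S)\le nu=o(1)$. Write $\Lambda=n^2u^2/2$.

**Step 1: exhibit a kernel.** Put $W_{xy}=\langle x,y\rangle/n$. Then $K$ is the orthogonal projection onto the linear functions, and $W\in\mathcal W$. All terms of $L_W$ are nonnegative, so

$$\mathbb E\,\omega_{\mathcal D_W}(S)\le u^2\sum_{i\ne j}\mathbb E(1-W_{y_iy_j})\le2\Lambda(1-\rho)=o(\Lambda).$$

**Step 2: bound every independent-source law.** For $\rho$-correlated uniform points $y,y'$, hypercontractivity states that $\mathbb E f(y)f(y')\le\|f\|_{1+\rho}^2$ (O'Donnell, 2014, Chapter 9). Since $0\le\beta_r\le1$ and $\mathbb E\beta_r=1/n$, for $i\ne j$ we get

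$$\mathbb E\sum_r\beta_r(y_i)\beta_r(y_j)\le n\cdot n^{-2/(1+\rho)}\le e^{-\sqrt{\ln n}/2}=o(1).$$

By (10),

$$\omega(S)\ge(1-o(1))\,\frac{u^2}2\sum_{x,y\in S}\Big(1-\sum_r\beta_r(x)\beta_r(y)\Big).$$

The summands lie in $[0,1]$, and the copies are distinct with probability $1-o(1)$. Thus $\mathbb E\,\omega(S)\ge(1-o(1))\Lambda$, uniformly over the sources.

This bound applies to IID, whose waste is also at most $\mu(S)^2/2\le\Lambda$. Hence $G=(1-o(1))\Lambda$, and both assertions follow. □

### D.3 Proof of Proposition 8

Take a graph on $n$ vertices with no isolated vertex, and a rational $t\in(0,1/2]$. For each vertex $v$, create tokens $v$ and $v'$ with $\mu_v=t$ and $\mu_{v'}=1-t$. Let the target be uniform on the two endpoints of a random edge.

The expected gap is zero exactly when $N_v+N_w\le1$ almost surely for every edge $vw$. In that case the vertex tokens in the pool form a random independent set containing each vertex with probability $t$. Conversely, given such a random independent set, add $v'$ for every absent vertex $v$ and shuffle. The resulting pool has $n$ slots, marginal $q$, and zero gap.

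Such a random independent set exists exactly when the fractional chromatic number is at most $1/t$. Computing that number is NP-hard (Grötschel et al., 1981). It is a rational of polynomial bit length, so binary search reduces its computation to the stated decision problem. □
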